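# From One Sparse Layer to Many: Multi-Response Regression with Orthogonal Loadings via REED

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse reduced-rank regression explains $q$ responses by a few layers, each a sparse combination of predictors multiplied by a loading vector. The SEED procedure finds the layers one at a time, by solving a sparse generalized eigenvalue problem and deflating. We ask what a solver for this one-layer problem can achieve when nothing is assumed about the design or the singular values. We propose reweighted estimation with eigen-decomposition (REED), which calls an exact solver $O(r\epsilon^{-3}\log(q+1))$ times and returns at most $2r-1$ sparse layers with unconstrained loadings. On every data set, these explain at least a fraction $1-\epsilon$ of what the best $r$ equally sparse layers with orthogonal loadings explain. Deflation can need order $r/\epsilon$ layers to do so. With $tr$ layers, $t\le 2$, REED attains the fraction $(1-\epsilon)(t-t^2/4)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time method improves on the curve $t-t^2/4$ by a constant, even when each layer uses one predictor and the solver is trivial.

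*Running title*: REED

*Key words*: Reduced-rank regression; Sparse generalized eigenvector; Deflation; Volume sampling; Hardness of approximation

## 1 Introduction

In genetics and network analysis, many responses are often driven by a few pathways, each involving few predictors. Sparse reduced-rank regression expresses this by writing the coefficient matrix as a sum of $r$ layers $u_kv_k^T$ with sparse $u_k$. Fitting all layers at once is difficult. The SEED procedure of Bahadori et al. (2016) reduces the task to its one-layer case, a sparse generalized eigenvalue problem, and solves that problem repeatedly on residuals. Mishra et al. (2017) take a related sequential approach. The theory of SEED assumes uncorrelated factors, orthogonal loadings $v_k$, a restricted isometry condition and separated singular values.

Without sparsity, no conditions are needed: by the Eckart–Young theorem, $r$ exact one-layer fits give the best fit of rank $r$. Jambulapati et al. (2024) analyze this reduction for approximate solvers. With sparsity, deflation (Mackey, 2008) can be suboptimal even when each step is exact (Asteris et al., 2015). Kumar et al. (2026) show that it can also turn a sparse eigenvector problem into a dense one. This raises a basic question. *Given a solver for SEED's one-layer problem, how many layers are needed to fit arbitrary data as well as the best $r$-layer model?*

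The best answers known to us come from greedy approximation. For a benchmark with uncorrelated factors, $O(r/\epsilon)$ steps attain a fraction $1-\epsilon$ of the optimal explained sum of squares (Barron et al., 2008; Altschuler et al., 2016). Altschuler et al. also show that their bound for forward selection is tight up to a constant. Smaller counts hold under restricted eigenvalue conditions, with constants that grow as the design degenerates (Das and Kempe, 2011; Zhang, 2011). Some structure is necessary. With unrestricted loadings the problem contains best subset selection, where no constant-factor enlargement of the subset suffices unless NP has randomized quasi-polynomial algorithms (Foster et al., 2015).

We show that orthogonality of the benchmark's loadings is enough structure. Our procedure, REED, does not deflate. It applies the solver to linearly reweighted responses to collect candidate factors, and then selects a few of them by volume sampling.

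This paper makes three contributions. First, with an exact solver, $2r-1$ layers attain a fraction $1-\epsilon$ of the benchmark for every design and response matrix. The accuracy $\epsilon$ affects only the running time, and the ratio of an approximate solver carries over unchanged. Second, we determine what fewer layers can achieve. With $tr$ layers, $t<2$, the optimal fraction is $t-t^2/4$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. In particular the fraction is $3/4$ with $r$ layers, and the factor two cannot be lowered. Third, for Gaussian noise and an exact solver, we obtain a rank-adaptive prediction bound with no condition on the design or the singular values.

Section 2 formulates the problem and describes REED, and Section 3 gives its implementation. Section 4 states the main results and Section 5 discusses their limits. Proofs are in the Appendix.

## 2 Reweighted estimation with eigen-decomposition (REED)

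### 2.1 Data model and problem formulation

Let $X\in\mathbb R^{n\times p}$ and $Y\in\mathbb R^{n\times q}$ be arbitrary, with $X^TY\ne0$ to exclude a trivial case. We write $\|\cdot\|$ for the Euclidean and operator norms. Fix a sparsity level $s$. A *factor* is an element of the compact set
$$\mathcal D=\{Xu:\ \|u\|_0\le s,\ \|Xu\|=1\},$$
and a *layer* is a matrix $uv^T$ with $\|u\|_0\le s$. For $1\le r\le q$, the benchmark class is
$$\mathcal M_r=\Big\{\sum_{k=1}^r u_kv_k^T:\ \|u_k\|_0\le s,\quad v_j^Tv_k=0\text{ for }j\ne k\Big\}.$$
It contains the model of Bahadori et al. (2016), in which the $u_k$ are also $P$-orthogonal for $P=X^TX/n$. Define
$$F(C)=\|Y\|_F^2-\|Y-XC\|_F^2,\qquad F_r^*=\max_{C\in\mathcal M_r}F(C).$$

The fits $XC$ with $C\in\mathcal M_r$ are the matrices $\sum_k\sigma_kz_kb_k^T$ with $z_k\in\mathcal D$, orthonormal $b_k$ and real $\sigma_k$. For these, $F(C)=\sum_k(2\sigma_kz_k^TYb_k-\sigma_k^2)$. Optimizing over $\sigma_k$ gives
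$$F_r^*=\max\Big\{\sum_{k=1}^r(z_k^TYb_k)^2:\ z_k\in\mathcal D,\ b_1,\dots,b_r\text{ orthonormal}\Big\}.\tag{1}$$
For $X=I$, this is the cardinality-constrained form of the block sparse PCA criterion of Journée et al. (2010).

The one-layer problem for a response matrix $\widetilde Y$ is
$$\max_{z\in\mathcal D}\|\widetilde Y^Tz\|^2=\max_{\|u\|_0\le s,\ Xu\ne0}\frac{u^TX^T\widetilde Y\widetilde Y^TXu}{u^TX^TXu}.\tag{2}$$
This is the sparse generalized eigenvalue problem of SEED. As in the analysis of SEED, we take a solver for it as given.

### 2.2 Description of REED

Sequential deflation starts from $Y_1=Y$, solves (2) for $Y_k$ to obtain $z_k$, and sets $Y_{k+1}=(I-z_kz_k^T)Y_k$. Each step may be followed by a least squares refit within the span of the selected factors. The following proposition shows why a different scheme is needed.

**Proposition 1.** *Let $r$ be even, $m\ge1$ and $\tau>0$. There are data $Y=XC^*+E$ with $s=1$, $q=r$ and $\|E\|_F\le\tau\|XC^*\|_F$, where $C^*$ has $r$ layers with orthonormal factors and orthonormal loadings, for which the following holds. After $m$ exact deflation steps, with or without refitting, the residual sum of squares is at least*
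$$\frac{r}{8m+2r}\,\|XC^*\|_F^2.$$

Thus deflation may need order $r/\epsilon$ layers even on nearly noiseless data. REED instead maintains a positive definite matrix $\Omega$ that discounts response directions already well represented among the candidates.

**Algorithm 1 (REED).** *Input:* $X$, $Y$, sparsity $s$, rank $r$, budget $m\ge1$ and accuracy $\epsilon\in(0,1)$.

1. Set $\delta=\epsilon/3$, $\eta=\delta^2/r$, $T=\lceil r\delta^{-3}\log(q+1)\rceil$ and $G=0_{q\times q}$.
2. For $j=1,\dots,T$:
   - With $\Phi(G)=\operatorname{tr}e^{\eta G}+e^{\eta\operatorname{tr}(G)/r}$, set
   $$\Omega=\frac{e^{\eta G}+r^{-1}e^{\eta\operatorname{tr}(G)/r}I}{\Phi(G)}+\frac\delta rI.$$
   - Solve (2) with $\widetilde Y=Y\Omega^{-1/2}$ to obtain $z_j=Xu_j$.
   - Set $g_j=\Omega^{-1}Y^Tz_j/\|\Omega^{-1/2}Y^Tz_j\|$ and $G\leftarrow G+g_jg_j^T$.
3. Select $S\subseteq\{1,\dots,T\}$ with $|S|\le m$ as in Section 3.1.
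4. Return $\widehat C=\sum_{j\in S}u_j\widehat v_j^T$, where the $\widehat v_j$ are the least squares coefficients of $Y$ on $(z_j)_{j\in S}$.

Step 2 is an instance of matrix multiplicative weights (Tsuda et al., 2005; Arora and Kale, 2016), applied to a fractional relaxation of (1). Solving a relaxation and rounding it by volume sampling is a strategy that Nikolov et al. (2019) developed for optimal experimental design.

## 3 Implementation of REED

### 3.1 Selection of factors

Let $Z=T^{-1/2}[z_1,\dots,z_T]$ have rank $d$, and write $ZZ^T=\sum_{i=1}^dw_i\xi_i\xi_i^T$ with orthonormal $\xi_i$ and $w_1\ge\dots\ge w_d>0$. Then $\sum_iw_i=1$. Let $\Pi_S$ project onto the span of the columns indexed by $S$, so that $F(\widehat C)=\|\Pi_SY\|_F^2$.

If $d\le m$, we keep a basis of the columns. Otherwise we use volume sampling (Deshpande et al., 2006), which draws an $m$-subset $S$ with probability proportional to $\det(Z_S^TZ_S)$. Let $e_m$ denote the elementary symmetric polynomial of degree $m$, and let $w_{-i}$ be $w$ with entry $i$ deleted. The following identity is known (see, for example, Rodomanov and Kropotov, 2020), and we include its short proof.

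**Proposition 2.** *Under volume sampling, $\mathbb E\Pi_S=\sum_i\pi_i\xi_i\xi_i^T$, where $\pi_i=w_ie_{m-1}(w_{-i})/e_m(w)$.*

We remove the randomness by conditional expectations, as in Deshpande and Rademacher (2010). Given $S\supseteq S_0$, the remaining indices form a volume sample of size $m-|S_0|$ from $(I-\Pi_{S_0})Z$. Hence Proposition 2 evaluates $\mathbb E(\|\Pi_SY\|_F^2\mid S\supseteq S_0)$. This value is a weighted average of the values for the sets $S_0\cup\{j\}$ of positive probability. Adding the best index $m$ times therefore gives
$$F(\widehat C)\ge\sum_{i=1}^d\pi_i\|Y^T\xi_i\|^2.\tag{3}$$
When $d\le m$, (3) holds with $\pi_i=1$.

### 3.2 Computational cost

Besides $T$ solver calls, REED uses $O(mT)$ eigendecompositions, which we count as polynomial-time steps. Every call uses the original design and the same $s$. For fixed $s$, enumeration of supports solves (2), so the whole procedure runs in polynomial time. For general $s$, (2) is NP-hard (Magdon-Ismail, 2017), and REED is a polynomial-time reduction to it.

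## 4 Theoretical properties of REED

### 4.1 Technical conditions

**Condition 1 (Solver accuracy).** For some $\alpha\in(0,1]$, each call returns a factor whose value in (2) is at least $\alpha$ times the maximum.

**Condition 2 (Gaussian noise).** The design is fixed and $Y=M+E$, where $M$ is deterministic and the rows of $E$ are independent $N(0,\Sigma)$ vectors with $\|\Sigma\|\le\gamma^2$.

The algorithm does not need to know $\alpha$. Condition 2 is used only in Corollary 1.

### 4.2 Main results

**Theorem 1 (Approximation guarantee).** *Under Condition 1, for every $X$ and $Y$, REED returns at most $m$ layers with the following properties, where $F'=(1-\epsilon)\alpha F_r^*$.*

*(a) If $m\ge2r-1$, then $F(\widehat C)\ge F'$.*

*(b) If $t=m/r\le2$, then $F(\widehat C)\ge(t-t^2/4)F'$.*

*(c) If $r\le m\le2r-1$, then*
$$\|Y-X\widehat C\|_F^2\le\frac{r}{m-r+1}\big(\|Y\|_F^2-F'\big).$$

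With an exact solver, part (a) is a sparse counterpart of the Eckart–Young reduction. The $2r-1$ layers satisfy
$$\|Y-X\widehat C\|_F^2\le\min_{C\in\mathcal M_r}\|Y-XC\|_F^2+\epsilon\|Y\|_F^2.\tag{4}$$
The sparsity of each layer is not increased, and the benchmark factors may be arbitrarily correlated. Part (c) resembles the column selection bound of Guruswami and Sinop (2012). There a matrix is approximated by its own columns, whereas here $\mathcal D$ is unrelated to $Y$ and is accessed only through (2).

Inequality (4) also yields a statistical guarantee when the rank is unknown.

**Corollary 1 (Prediction with unknown rank).** *Assume Condition 1 with $\alpha=1$, and Condition 2. Let $\widehat C_r$ be the output for rank $r$ and budget $2r-1$. Set $\mu=c\gamma^2\{q+s\log(enp)\}$ for a sufficiently large absolute constant $c$, and let $\widehat r$ minimize $\|Y-X\widehat C_r\|_F^2+\mu r$ over $1\le r\le q$. With probability at least $1-(np)^{-1}$,*
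$$\|X\widehat C_{\widehat r}-M\|_F^2\le3\min_{1\le r\le q}\ \min_{C\in\mathcal M_r}\big\{\|XC-M\|_F^2+\mu r\big\}+2\epsilon\|Y\|_F^2.$$

Up to a logarithm, $\mu r$ is the noise level times the $r(q+s)$ coefficients of the model. Singular designs and repeated singular values are allowed.

The next theorem shows that the constants in parts (a) and (b) are optimal as $r$ grows. When $s=1$, the solver is a scan over the predictors, and a sum of $m$ layers is a matrix with at most $m$ nonzero rows.

**Theorem 2 (Optimality).** *Fix $t\in(0,2)$ and $\epsilon>0$, and let $s=1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm can, on every rational input $(X,Y,r)$ and with probability at least $2/3$, return a matrix $C$ with at most $tr$ layers such that*
$$F(C)\ge(t-t^2/4+\epsilon)F_r^*.$$
*This remains true when $q=r$, the condition number of $P$ is bounded by a constant depending on $(t,\epsilon)$, and the benchmark is restricted to $P$-orthogonal layers.*

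When $q=r$, a fit with orthogonal loadings has at most $r$ nonzero layers. The case $t=1$ therefore shows that, under the same complexity assumption, an efficient method must give up orthogonality of the fitted loadings to guarantee a fraction above $3/4$.

## 5 Discussion

Against a benchmark with orthogonal loadings, a one-layer solver suffices for near-optimal fitting once the number of layers is doubled. The guarantee concerns fit and prediction. It does not identify individual layers or supports, and the fitted loadings need not be sparse.

Several questions remain. Theorem 2 fixes the leading constant two, but it does not decide whether $2r-2$ layers could suffice. The best efficient ratio for fits required to lie in $\mathcal M_r$ is at most $3/4$ under the assumption of that theorem, and we do not know its value. We have also not optimized the number of solver calls or studied REED numerically.

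## Appendix A. Proofs of the propositions

### A.1 Proof of Proposition 1

First let $r=2$. Take orthonormal vectors $f_0,\dots,f_{m+1}$ and set
$$\rho_j=\frac1{2j+1},\qquad c_j=\sqrt{\rho_{j-1}-\rho_j},\qquad y=\sum_{j=1}^mc_jf_j+\sqrt{\rho_m}\,f_{m+1}.$$
The vectors $z_\pm=(f_0\pm y)/\sqrt2$ are orthonormal. Let $X=[z_+,z_-,f_0,\dots,f_m]$, let $C^*$ select the first two columns, and let $E=\tau f_0f_0^TXC^*$. Then $\|E\|_F=\tau$ and
$$YY^T=(1+\tau)^2f_0f_0^T+yy^T.$$
The first step therefore selects $f_0$.

Suppose $f_0,\dots,f_{j-1}$ have been selected, with $j\ge1$. They are orthonormal, so refitting changes nothing. The score of $z_\pm$ in (2) is now $\rho_{j-1}^2/2$. The best score among the other columns belongs to $f_j$, and it equals
$$c_j^2=\frac2{(2j-1)(2j+1)}>\frac1{2(2j-1)^2}=\frac{\rho_{j-1}^2}2.$$
Hence $f_j$ is selected next. After $j\le m$ steps, the residual sum of squares is at least $\rho_j$.

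For even $r$, take the direct sum of $r/2$ copies, so that $\|XC^*\|_F^2=r$. If copy $i$ receives $m_i$ steps, convexity shows that the residual sum of squares is at least
$$\sum_i\frac1{2m_i+1}\ge\frac{r/2}{4m/r+1}=\frac{r^2}{8m+2r}.\qquad\square$$

### A.2 Proof of Proposition 2

For a unit vector $y$, the matrix determinant lemma gives
$$\det\{Z_S^T(I-yy^T)Z_S\}=\det(Z_S^TZ_S)\,(1-y^T\Pi_Sy).$$
Both sides vanish if $Z_S$ is rank deficient. Now sum over $|S|=m$. The right side becomes $e_m(w)(1-y^T\mathbb E\Pi_S\,y)$. The left side becomes the sum of the principal minors of order $m$ of $Z^TZ-Z^Tyy^TZ$. Evaluated in an eigenbasis of $Z^TZ$, this sum is
$$e_m(w)-\sum_iw_i(\xi_i^Ty)^2e_{m-1}(w_{-i}).$$
The claim follows because $y$ is arbitrary. $\square$

## Appendix B. Proof of Theorem 1

**Lemma 1.** *Under Condition 1, $z_j^TYg_j\ge\{\alpha F_r^*/(1+\delta)\}^{1/2}$ for every $j$. Moreover, $\Gamma=T^{-1/2}[g_1,\dots,g_T]$ satisfies $\|\Gamma\|^2\le1+2\delta$ and $\|\Gamma\|_F^2\le(1+2\delta)r$.*

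*Proof.* Let $(z_k^*,b_k)_{k\le r}$ attain (1). Orthonormality gives $\sum_kb_k^Te^{\eta G}b_k\le\operatorname{tr}e^{\eta G}$, so $\sum_kb_k^T\Omega b_k\le1+\delta$ in every round. By Cauchy–Schwarz and Condition 1,
$$F_r^*\le\sum_k\|\Omega^{-1/2}Y^Tz_k^*\|^2\,b_k^T\Omega b_k\le\frac{1+\delta}{\alpha}\|\Omega^{-1/2}Y^Tz_j\|^2.$$
Since $z_j^TYg_j=\|\Omega^{-1/2}Y^Tz_j\|$, the first claim follows. As $F_r^*>0$, this also shows that $g_j$ is well defined.

Next, $g_j^T\Omega g_j=1$ and $\Omega\succeq\delta I/r$, so $\eta\|g_j\|^2\le\delta$. On $[0,\delta]$ we have $e^x\le1+(1+\delta)x$. The Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A,B$ then gives
$$\begin{aligned}\Phi(G+g_jg_j^T)&\le\Phi(G)+(1+\delta)\eta\,g_j^T\big(e^{\eta G}+r^{-1}e^{\eta\operatorname{tr}(G)/r}I\big)g_j\\&\le\{1+(1+\delta)\eta\}\Phi(G).\end{aligned}$$
The final matrix $G=T\Gamma\Gamma^T$ thus satisfies $\Phi(G)\le(q+1)e^{(1+\delta)\eta T}$. Taking logarithms,
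$$\max\{\|\Gamma\|^2,\ \|\Gamma\|_F^2/r\}\le1+\delta+\frac{\log(q+1)}{\eta T}\le1+2\delta.\qquad\square$$

**Lemma 2.** *Let $w$ be a nonnegative vector with sum one and more than $m$ positive entries. Put $h_i=e_m(w)/e_{m-1}(w_{-i})$. For a set $I$ of $r$ indices, let $\theta=\sum_{i\in I}w_i$ and $\rho=\sum_{i\in I}h_i$.*

*(i) If $m\ge r$, then $\rho\le\theta+\dfrac{r}{m-r+1}(1-\theta)$.*

*(ii) If $t=m/r\le2$, then $1/\rho\ge t-t^2/4$.*

*Proof.* Write $\kappa=e_m/e_{m-1}$, so that $h_i=w_i+\kappa(w_{-i})$.

For $i\in I$, each monomial of $e_m(w_{-i})$ contains at least $m-r+1$ indices outside $I$. Therefore
$$(m-r+1)e_m(w_{-i})\le(1-\theta)e_{m-1}(w_{-i}),$$
an inequality also used by Guruswami and Sinop (2012). Summing over $i\in I$ proves (i).

For (ii), we use the theorem of Marcus and Lopes (1957) that $\kappa$ is concave on the positive orthant. By continuity it is concave on the nonnegative vectors with $e_{m-1}>0$. Pad $w$ with zeros so that $N$ entries lie outside $I$. Average the vectors $w_{-i}$ over $i\in I$, over the permutations of their $r-1$ entries from $I$, and over the permutations of their other $N$ entries. The average $\bar w$ has $r-1$ entries equal to $a=\theta/r$ and $N$ entries equal to $b/N$, where $b=1-\theta$. Symmetry and concavity give $\rho\le\theta+r\kappa(\bar w)$.

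As $N\to\infty$, $e_k(\bar w)$ tends to the coefficient $c_k$ of $x^k$ in
$$f(x)=(1+ax)^{r-1}e^{bx}.$$
Both $c_{m-1}$ and $c_m$ are positive, because $b=0$ forces $m<r$. With $\kappa_0=c_m/c_{m-1}$, we obtain $\rho\le\bar\rho:=r(a+\kappa_0)$.

Compare the coefficients of $x^{m-1}$ in $(1+ax)f'=\{(r-1)a+b+abx\}f$. With $c_{-1}=0$, this gives
$$mc_m=\{(r-m)a+b\}c_{m-1}+ab\,c_{m-2}.$$
Newton's inequalities pass to the limit and give $c_{m-2}c_m\le c_{m-1}^2$. Hence $m\kappa_0\le(r-m)a+b+ab/\kappa_0$, which rearranges to
$$t\le\frac\theta{\bar\rho}+\frac{1-\theta}{\bar\rho-\theta}.$$
If $\bar\rho\le1$, claim (ii) is immediate. Otherwise,
$$2-t\ge\frac{\bar\rho-\theta}{\bar\rho}+\frac{\bar\rho-1}{\bar\rho-\theta}\ge2\sqrt{1-1/\bar\rho},$$
and squaring gives $1/\bar\rho\ge t-t^2/4$. $\square$

*Proof of Theorem 1.* Write the singular value decomposition as $Z=\sum_i\sqrt{w_i}\,\xi_i\zeta_i^T$, and put $\beta_i=\|\Gamma\zeta_i\|^2/(1+2\delta)$. By Lemma 1, $0\le\beta_i\le1$ and $\sum_i\beta_i\le r$. The same lemma gives
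$$\Big(\frac{\alpha F_r^*}{1+\delta}\Big)^{1/2}\le\operatorname{tr}(Z^TY\Gamma)=\sum_i\sqrt{w_i}\,\xi_i^TY\Gamma\zeta_i.$$
Since $\{(1+\delta)(1+2\delta)\}^{-1}\ge1-\epsilon$, it follows that
$$\sqrt{F'}\le\sum_i\sqrt{w_i\beta_i}\,\|Y^T\xi_i\|.\tag{5}$$

Take $I=\{1,\dots,r\}$, padding $w$ with zeros if necessary. If $d>m$, define $h_i,\theta,\rho$ as in Lemma 2. If $d\le m$, put $h_i=w_i$; then $\rho=\theta\le1$ and both conclusions of that lemma hold trivially. In either case $h_i=w_i/\pi_i$ for $i\le d$, and both $w_i$ and $h_i$ are nonincreasing in $i$. Thus $\sum_i\beta_ih_i\le\rho$ and $\sum_i\beta_iw_i\le\theta$.

Apply Cauchy–Schwarz to (5), once with weights $\pi_i$ and once without weights. Using (3), we obtain
$$F'\le\rho\,F(\widehat C),\qquad F'\le\theta\|Y\|_F^2.\tag{6}$$
If $m\ge2r-1$, Lemma 2(i) gives $\rho\le1$, which proves (a). Lemma 2(ii) proves (b).

For (c), let $f=F'/\|Y\|_F^2\le\theta$ and $K=r/(m-r+1)\ge1$. Lemma 2(i) gives $\rho\le f+K(1-f)$. By (6),
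$$1-\frac{F(\widehat C)}{\|Y\|_F^2}\le\frac{K(1-f)}{f+K(1-f)}\le K(1-f).\qquad\square$$

## Appendix C. Proof of Corollary 1

We first show that, with the stated probability,
$$\|\Pi E\|_F^2\le k\mu/8\tag{7}$$
for every $k$ and every projection $\Pi$ onto the span of $k$ factors. It suffices to treat $k\le n$ linearly independent factors.

Fix their supports, which can be done in at most $p^{ks}$ ways. The entries of $\Pi$ are ratios of polynomials of degree at most $2k$ in at most $ks$ variables, with the positive Gram determinant as common denominator. Compare each entry with every point of $n^{-2}\mathbb Z\cap[-1,1]$. These comparisons are the signs of at most $3n^4$ polynomials.

By Warren's bound, in the form of Pollack and Roy (1993), $N$ polynomials of degree at most $D$ in $\nu$ variables have at most $(c_0DN)^\nu$ sign patterns, with $c_0$ absolute. Two projections with the same pattern differ by at most $1/n$ in operator norm. Our projections of rank $k$ therefore have a $1/n$-net of size at most $\exp\{c_1ks\log(enp)\}$.

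For a fixed projection $\Pi'$ of rank $k$, Gaussian concentration gives
$$\mathbb P\{\|\Pi'E\|_F>\gamma(\sqrt{kq}+x)\}\le e^{-x^2/2}.$$
Apply this to each net point with $x^2=c_2ks\log(enp)$, and to the identity with $x^2=c_2\log(enp)$. For large $c_2$, the failure probabilities sum to at most $(np)^{-1}$. Inequality (7) now follows from $\|\Pi E\|_F\le\|\Pi'E\|_F+\|E\|_F/n$.

Let $C\in\mathcal M_r$, $a=\|X\widehat C_{\widehat r}-M\|_F$ and $b=\|XC-M\|_F$. By (4) and the choice of $\widehat r$,
$$a^2\le b^2+2\langle E,X\widehat C_{\widehat r}-XC\rangle+\mu(r-\widehat r)+\epsilon\|Y\|_F^2.$$
The columns of $X\widehat C_{\widehat r}-XC$ lie in the span of at most $2\widehat r+r$ factors. If $\Pi$ projects onto this span, (7) bounds the inner product term by
$$2(a+b)\|\Pi E\|_F\le\frac{a^2+b^2}2+\frac{\mu(2\widehat r+r)}2.$$
Rearranging gives $a^2\le3b^2+3\mu r+2\epsilon\|Y\|_F^2$. $\square$

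## Appendix D. Proof of Theorem 2

The reduction follows the outline of Feige (1998) for maximum coverage, with random orthogonal matrices in place of partition systems. Çivril and Magdon-Ismail (2013) earlier reduced label cover to a vector selection problem. Auxiliary symbols in this appendix are local to it.

By increasing $t$ slightly and decreasing $\epsilon$, we may assume that $\lambda=1-t/2\in(0,1)$ is the square of a rational number. For a matrix $A$ with $r$ rows and singular values $\sigma_i$, put
$$\Delta(A)=\sum_i\frac{\sigma_i^2}{\sigma_i^2+\lambda}.$$
The summand is increasing, lies in $[0,1]$ and is $\lambda^{-1/2}$-Lipschitz. Interlacing and Mirsky's inequality for singular values therefore give
$$|\Delta(A)-\Delta(A')|\le\min\big\{\operatorname{rank}(A-A'),\ \sqrt{r/\lambda}\,\|A-A'\|_F\big\}.\tag{8}$$

We use two published results.

**Label cover** (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity). An instance is a bipartite graph $(\mathcal I,\mathcal J,\mathcal E)$ with left degree $d$ and right degree $k$, together with maps $\mathsf p_{ij}:[L]\to[L]$ on its edges. Labels $\ell_i$ and $\nu_j$ satisfy edge $ij$ if $\mathsf p_{ij}(\ell_i)=\nu_j$. For every $\eta_0>0$ there are constants $d,k$ and $L\ge2$ for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most $\eta_0|\mathcal E|$ edges.

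**Concentration** (Meckes, 2019, Theorem 5.17). Let $f$ be a function of independent Haar matrices in $SO(D)$ that is $K$-Lipschitz for the $\ell_2$-sum of the Frobenius metrics. Then
$$\mathbb P(f\ge\mathbb Ef+x)\le\exp\{-(D-2)x^2/(24K^2)\}.\tag{9}$$

### D.1 A random matrix bound

Split $\mathbb R^r$ into $N$ blocks of dimension $D$, with inclusion maps $\iota_j$. For $g=(j,\nu)\in[N]\times[L]$, let $Q_g\in SO(D)$ be independent Haar matrices and let $B_g\in\mathbb R^{D\times m}$ be deterministic, where $m=tr$. Put
$$A_g=Q_gB_g,\qquad K_g=B_g^TB_g,\qquad A=\sum_{g=(j,\nu)}\iota_jA_g.\tag{10}$$
If $\|\sum_gK_g\|\le\Lambda$, Cauchy–Schwarz within each block gives $\|A\|^2\le L\Lambda$. It also shows that $A$ is a $\sqrt{L\Lambda}$-Lipschitz function of $(Q_g)$ in Frobenius norm.

**Lemma 3.** *Suppose that $\sum_g\operatorname{tr}K_g\le m$, $\|\sum_gK_g\|\le\Lambda$, and $\operatorname{tr}K_g\le\omega^2D$ for every $g$, where $\omega\le\sqrt\lambda$. Then*
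$$\mathbb E\Delta(A)/r\le t/2+\omega/\sqrt\lambda+O(1/D),$$
*where implied constants depend only on $t$, $L$ and $\Lambda$.*

The number $t/2$ is the Marchenko–Pastur value for independent isotropic columns. The proof uses integration by parts for Haar measure, the Schwinger–Dyson method (see Collins et al., 2009).

*Proof.* Define
$$R=(AA^T+\lambda I)^{-1},\qquad V=A^TR,\qquad W=I-VA,$$
and put $R_j=\iota_j^TR\iota_j$ and $V_j=V\iota_j$. Set $\tau_j=\operatorname{tr}(R_j)/D$ and $\phi_g=\operatorname{tr}(A_gV_j)/D$. Since $\|V\|\le1/(2\sqrt\lambda)$, we have
$$|\phi_g|\le\omega':=\omega/(2\sqrt\lambda)\le1/2.$$
Bars will denote expectations.

*Step 1: an approximate equation for $\overline W$.* Fix $g=(j,\nu)$ and a deterministic $m\times m$ matrix $U$ with $\|U\|\le1$. Let $\Psi=A_gUV_j$. For a skew-symmetric $\Theta$, differentiate along $Q_g\mapsto e^{x\Theta}Q_g$ at $x=0$. Then $\dot A=\iota_j\Theta A_g$ and $\dot V=W\dot A^TR-V\dot AV$, so
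$$\dot\Psi=\Theta\Psi-(A_gUWA_g^T)\Theta R_j-\Psi\Theta(A_gV_j).$$
Invariance of Haar measure gives $\mathbb E\dot\Psi=0$.

Take $\Theta=E_{ab}-E_{ba}$, where the $E_{ab}$ are matrix units, and sum the $(a,b)$ entries over $a$ and $b$. We use the identity
$$\sum_{a,b}\{F_1(E_{ab}-E_{ba})F_2\}_{ab}=\operatorname{tr}F_1\operatorname{tr}F_2-\langle F_1,F_2\rangle.$$
The matrices in the roles of $F_1$ and $F_2$ are $D\times D$ with bounded operator norm, so their traces and inner products are $O(D)$. Dividing by $D$ yields
$$\mathbb E\{(1-\phi_g)\operatorname{tr}(UV_jA_g)\}=\mathbb E\{\tau_j\operatorname{tr}(UWK_g)\}+O(1).$$

Both $\tau_j$ and $\phi_g$ are $O(D^{-1/2})$-Lipschitz, so by (9) their standard deviations are $O(1/D)$. Replacing them by their means therefore costs $O(1)$. With $M_g=\bar\tau_jK_g/(1-\bar\phi_g)\succeq0$, we get
$$\mathbb E\operatorname{tr}(UV_jA_g)=\operatorname{tr}(U\overline WM_g)+O(1).\tag{11}$$

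Put $M_j=\sum_\nu M_{(j,\nu)}$ and $M=\sum_jM_j$, so that $\|M\|\le2\Lambda/\lambda$. Sum (11) over $g$, use $\sum_gV_jA_g=I-W$, and take the supremum over $U$. This gives $\|I-\overline W(I+M)\|_*=O(N)$ in nuclear norm. Hence
$$\|\overline W-(I+M)^{-1}\|_*=O(N).\tag{12}$$

*Step 2: a nonnegative array and its margins.* Let $(\mu_c,\zeta_c)_{c\le m}$ be orthonormal eigenpairs of $M$, and set
$$p_{jc}=\frac{\zeta_c^TM_j\zeta_c}{1+\mu_c},\qquad x_j=1-\lambda\bar\tau_j,\qquad y_c=\frac{\mu_c}{1+\mu_c}.$$
The numbers $x_j$ and $y_c$ are nonnegative and bounded away from one, and $\sum_jp_{jc}=y_c$.

Summing (11) over $\nu$ with $U=I$ gives $Dx_j=\operatorname{tr}(\overline WM_j)+O(1)$. Every signed sum of the $M_j$ has norm at most $\|M\|$, so (12) implies
$$\sum_j\Big|\sum_cp_{jc}-Dx_j\Big|=O(N).\tag{13}$$
Let $\theta=\mathbb E\Delta(A)/r=N^{-1}\sum_jx_j$. The total mass of the array is then $p_+=\theta r+O(N)$. From the definitions,
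$$\sum_{j,c}\frac{p_{jc}}{(1-x_j)(1-y_c)}=\frac1\lambda\sum_g\frac{\operatorname{tr}K_g}{1-\bar\phi_g}\le\frac{m}{\lambda(1-\omega')}.\tag{14}$$

*Step 3: convexity.* We may assume that $\theta\ge t/2$ and that $D$ is large, since otherwise the lemma is trivial. Let $\psi(x)=-x\log(1-x)$, which is convex on $[0,1)$. Apply Jensen's inequality to the logarithm in (14), then (13), and then Jensen's inequality to $\psi$:
$$\begin{aligned}\log\frac{m}{\lambda(1-\omega')p_+}&\ge\frac{D\sum_j\psi(x_j)+\sum_c\psi(y_c)-O(N)}{p_+}\\&\ge-\log(1-\theta)-\log(1-p_+/m)-O(1/D).\end{aligned}$$
Exponentiating and rearranging gives
$$(1-\omega')\lambda\theta\le(1-\theta)(t-\theta)+O(1/D).$$
Because $0\le1-\theta\le\lambda$ and $t-\theta\le t/2$, the product on the right is at most $\lambda t/2$. Thus $\theta\le t/\{2(1-\omega')\}+O(1/D)\le t/2+2\omega'+O(1/D)$. $\square$

### D.2 The reduction

Choose a constant $0<\omega<\sqrt\lambda\min(1,\epsilon/14)$, and set
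$$J=\lceil2/\omega^3\rceil,\qquad J'=2J/\omega,\qquad\eta_0=\omega^2/(3J^2J').$$
Take a label cover instance with soundness $\eta_0$. Let $b$ be a large constant integer such that $tb$ is an integer, and put
$$N=|\mathcal J|,\qquad D=kb,\qquad r=ND=|\mathcal E|b=|\mathcal I|db.$$

Index the coordinate vectors $\mathbf 1_{(i,c)}$ of block $j$ by the neighbors $i$ of $j$ and by $c\in[b]$. Fix a rational orthogonal $d\times d$ matrix $H$ whose squared entries are at most $3/d$. Such a matrix exists because the discrete cosine matrix has squared entries at most $2/d$ and rational orthogonal matrices are dense. For each $i$, index the columns of $H$ by the neighbors of $i$.

For $i\in\mathcal I$, $\ell\in[L]$, $h\in[d]$ and $c\in[b]$, define the unit vector
$$a_{i\ell hc}=\sum_{j\sim i}H_{hj}\,\iota_jQ_{(j,\mathsf p_{ij}(\ell))}\mathbf 1_{(i,c)}.$$
Let $A_0$ have these $Lr$ vectors as its columns. The regression instance is
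$$X=\begin{pmatrix}A_0\\\sqrt\lambda\,I_{Lr}\end{pmatrix},\qquad Y=\begin{pmatrix}I_r\\0\end{pmatrix}.$$
Least squares on a set $S$ of predictors explains exactly $\Delta(A)$, where $A$ is the corresponding submatrix of $A_0$.

This submatrix has the form (10). Column $(i,\ell,h,c)$ of $B_{(j,\nu)}$ equals $H_{hj}\mathbf 1_{(i,c)}$ if $i\sim j$ and $\mathsf p_{ij}(\ell)=\nu$, and it is zero otherwise. The matrix $\sum_gK_g$ has unit diagonal and is block diagonal over $(i,c)$, with blocks of order at most $Ld$. We may therefore take $\Lambda=Ld$. The same bound applies to $A_0$, so $X^TX$ has condition number at most $1+L^2d/\lambda$.

**Completeness.** Suppose the labels $(\ell_i,\nu_j)$ satisfy every edge. The $r$ vectors $a_{i\ell_ihc}$ are the images of the orthonormal vectors $\sum_{j\sim i}H_{hj}\iota_j\mathbf 1_{(i,c)}$ under $\bigoplus_jQ_{(j,\nu_j)}$. They are thus orthonormal. The corresponding predictors are orthogonal, and so are their least squares loadings $a_{i\ell_ihc}/(1+\lambda)$. Hence a member of $\mathcal M_r$ with $P$-orthogonal layers explains $r/(1+\lambda)$.

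**Soundness.** Suppose every labeling satisfies at most $\eta_0|\mathcal E|$ edges. Adding predictors cannot worsen the fit, so fix $S$ with $|S|=tr\le2r$. Let $n_{i\ell}$ count its columns with indices $(i,\ell)$.

Call $(j,\nu)$ *heavy* if $\operatorname{tr}K_{(j,\nu)}>\omega^2D$. There are at most $2N/\omega^2$ heavy pairs. Call $j$ *crowded* if it has more than $J$ heavy labels, and call $i$ *crowded* if $\sum_\ell n_{i\ell}>J'db$. At most $\omega N$ right vertices are crowded. The crowded left vertices meet at most $2|\mathcal E|/J'=\omega|\mathcal E|/J$ edges.

Split the sum of the heavy terms in (10) into three parts.

1. The terms with crowded $j$ have total rank at most $\omega ND=\omega r$.
2. In the other heavy terms, the rows $(i,c)$ of the $B_g$ with crowded $i$ number at most $Jb\cdot\omega|\mathcal E|/J=\omega r$. Their contribution has rank at most $\omega r$.
3. The remainder $E'$ has at most $J$ terms in each block, so
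$$\|E'\|_F^2\le\frac{3J}d\,n_+,\qquad n_+=\sum_{\substack{ij\in\mathcal E\\ i,j\text{ not crowded}}}\ \sum_{\ell:\,(j,\mathsf p_{ij}(\ell))\text{ heavy}}n_{i\ell}.$$

To bound $n_+$, give each uncrowded $i$ the label $\ell$ with probability at least $n_{i\ell}/(J'db)$. Independently, give each uncrowded $j$ a uniformly chosen heavy label if it has one. Label the other vertices arbitrarily. The expected number of satisfied edges is at least $n_+/(JJ'db)$. Therefore $n_+\le JJ'db\,\eta_0|\mathcal E|$, and
$$\|E'\|_F^2\le3J^2J'\eta_0r=\omega^2r.$$

Heaviness does not depend on the $Q_g$, so Lemma 3 applies once the heavy terms are deleted. Together with (8), it gives
$$\mathbb E\Delta(A)/r\le t/2+4\omega/\sqrt\lambda+O(1/D).$$

The function $\Delta(A)$ is $\sqrt{rL\Lambda/\lambda}$-Lipschitz in $(Q_g)$. By (9), it exceeds its mean by $\omega r$ with probability at most $\exp\{-(D-2)\omega^2\lambda r/(24L\Lambda)\}$. There are at most $2^{Lr}$ sets $S$. For a sufficiently large constant $b$, with probability at least $0.9$ they all satisfy
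$$\Delta(A)/r\le t/2+6\omega/\sqrt\lambda.$$

To obtain rational data, sample each $Q_g$ to a fixed accuracy and replace it by a nearby rational point of $SO(D)$. Such points are dense by the Cayley transform, and $D$ is a constant. Completeness is preserved exactly. By (8), a sufficiently fine fixed accuracy changes each $\Delta(A)$ by at most $\omega r$.

Since $(1+\lambda)t/2=t-t^2/4$, with probability at least $0.9$ every fit with at most $tr$ layers explains at most
$$\Big(t-\frac{t^2}4+\frac{14\omega}{\sqrt\lambda}\Big)\frac r{1+\lambda}<\Big(t-\frac{t^2}4+\epsilon\Big)\frac r{1+\lambda}.$$
On satisfiable instances, an algorithm as in Theorem 2 would reach the right side with probability at least $2/3$. It would therefore decide the label cover problem with bounded error, giving $\mathrm{NP}\subseteq\mathrm{BPP}$. $\square$
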